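# Linear Ensemble Sampling with Adaptively Chosen Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

Hwang and Oh recently showed that an ensemble of $\tilde O(d)$ occasionally refreshed models attains the $\tilde O(d\sqrt{T\log K})$ regret of Thompson sampling in $K$-armed linear bandits. Their theorem requires the arm sets to be fixed in advance, whereas the guarantee for Thompson sampling allows them to react to the learner. We determine the cost of dropping this requirement. Against adaptively chosen arm sets, their algorithm with $m$ models has regret
$$\tilde O\Big(d\sqrt{T\min\{d,\;1+Kd/m\}}\Big).$$
For sufficiently long polynomial horizons we prove a matching lower bound. It applies to every ensemble that moves slowly between publicly predictable refreshes, however its models are trained, and the adversary never sees the models. Consequently, the finite-arm rate of Thompson sampling requires $\tilde\Theta(Kd)$ models. With $\tilde\Theta(d)$ models, the regret grows like $\sqrt K$ and reaches $d^{3/2}\sqrt T$ at $K\approx d$. The proof locates the models through their choices, diverts them with decoys supplied by the complex plank theorem, and hides the best arm behind the decoys.

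## 1 Introduction

Randomized algorithms for linear bandits explore by acting greedily on a perturbed parameter. *Thompson sampling* (TS) draws a new parameter in every round [2, 3]. *Ensemble sampling* (ES) stores $m$ perturbed models and picks one of them at random [13]. A central question is how large $m$ must be for ES to perform as well as TS.

TS has two benchmark guarantees: $\tilde O(d^{3/2}\sqrt T)$ for arbitrary bounded arm sets, and $\tilde O(d\sqrt{T\log K})$ for sets of $K$ arms. Janz, Akhavan and Szepesvári [10] matched the first with $O(d\log T)$ models. Hwang and Oh [9] introduced LinES-ER, which redraws its ensemble whenever the Gram matrix grows by a prescribed factor in some direction. They matched both guarantees with $O(d\log d+d\log\log T)$ models.

One difference remains. The finite-arm theorem of [9] assumes an oblivious adversary, while the guarantee for TS holds when the arms depend on earlier actions and rewards. Such dependence arises, for example, when candidate items are retrieved using past interactions. This suggests the question:

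*What is the regret of an ensemble of $m$ models when its $K$ arms are chosen adaptively?*

We show that the answer depends on the ratio $Kd/m$. The boundary between the finite-arm-dominated and dimension-dominated regimes moves from $K\approx e^d$ to $K\approx m$.

**Table 1.** Regret guarantees, omitting undisplayed logarithmic factors.

| Result | Ensemble size | Arm sets | Regret |
|---|---|---|---|
| Lee and Oh [12] | $K\log T$ | fixed, $K$ arms | $\lesssim d^{3/2}\sqrt T$ |
| Janz et al. [10] | $d\log T$ | fixed, arbitrary | $\lesssim d^{3/2}\sqrt T$ |
| Hwang and Oh [9] | $d\log d+d\log\log T$ | adaptive, arbitrary | $\lesssim d^{3/2}\sqrt T$ |
| Hwang and Oh [9] | $d\log d+d\log\log T$ | oblivious, $K$ arms | $\lesssim d\sqrt{T\log K}$ |
| TS [3] | – | adaptive, $K$ arms | $\lesssim d\sqrt{T\log K}$ |
| **Theorem 1** | $m\gtrsim d$ | adaptive, $K$ arms | $\lesssim d\sqrt{T\min\{d,1+Kd/m\}}$ |
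| **Theorem 2** | $m$ | adaptive, $K$ arms | $\gtrsim d\sqrt{T\min\{d,1+Kd/m\}}$ |

Our contributions are the following.

- We prove a finite-arm regret bound for the unmodified LinES-ER against adaptive adversaries (Theorem 1).
- We prove a matching lower bound for a class of *persistent* ensembles (Theorem 2). The class contains LinES-ER, as well as every ensemble that is held fixed between publicly predictable refreshes. Within it, no choice of estimator, perturbation law or inflation improves on LinES-ER by more than logarithmic factors.
- We obtain a separation of $\tilde\Omega(\sqrt d)$ between ES and TS at every polynomial ensemble size, using only $K=m$ arms. In particular, obliviousness cannot be removed from the finite-arm theorem of [9].

### 1.1 Related Work

**Randomized exploration in linear bandits.** The upper bounds for TS are due to Agrawal and Goyal [3] and Abeille and Lazaric [2]. We use the latter's comparison of a sampled model with an optimistic one. Hamidi and Bayati [7] showed that TS without inflation can be trapped by the bias of its estimate. For a fixed convex arm set, Gopalan [6] recently obtained $O(d\sqrt T)$ regret with one greedy maximization per round. Corollary 2 shows that this cannot extend to adaptive arm sets.

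**Ensemble sampling.** Janz, Litvak and Szepesvári [11] gave the first frequentist guarantee with $O(d\log T)$ models, and [9, 10, 12] improved it as shown in Table 1. The closest lower bound is that of [10]: without refreshes, $m\le d/2$ models can incur linear regret. We know of no earlier lower bound separating ES from TS in the range $m\gtrsim d$, where the upper bounds apply.

**Adaptive attacks and oracle lower bounds.** Learning a fixed random object through adaptive queries and then exploiting it is the strategy of Hardt and Woodruff [8] against linear sketches. Concealing a distant point from linear queries behind a small ball is classical in lower bounds for approximating the diameter [5]. Gaussian priors were used for linear bandit lower bounds in [14]. We combine these ideas with Ball's complex plank theorem [4].

## 2 Preliminaries

**Notation.** Let $[n]=\{1,\dots,n\}$, let $\mathcal B$ be the Euclidean unit ball of $\mathbb R^d$, and let $\|x\|_A^2=x^\top Ax$. We assume $d,T\ge2$. The letters $c,C$ denote positive universal constants that may change between occurrences. Tildes hide logarithms of $d,T,m,1/\delta$ and of the inverse refresh parameter $1/\alpha$.

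**Problem setup.** Fix an unknown $\theta^*\in\mathcal B$. In round $t\in[T]$, an adversary offers a nonempty compact set $\mathcal X_t\subseteq\mathcal B$. The learner plays $x_t\in\mathcal X_t$ and observes $y_t=\langle x_t,\theta^*\rangle+\eta_t$. The noise is centered and $1$-sub-Gaussian given everything generated before it. The regret is
$$\mathrm{Regret}_T=\sum_{t=1}^T\Big(\max_{x\in\mathcal X_t}\langle x,\theta^*\rangle-\langle x_t,\theta^*\rangle\Big).$$

The adversary is *adaptive*. It chooses $\mathcal X_t$ using $\theta^*$, the history $(x_s,y_s)_{s<t}$, and its own randomness. It knows the algorithm but does not see the learner's random draws. A *$K$-arm adversary* always has $|\mathcal X_t|\le K$.

## 3 Main Results

### 3.1 Algorithm

We recall LinES-ER [9]. Fix $\lambda=80$, $\gamma=40$, $\alpha\in(0,1]$ and $\delta\in(0,1/5)$, and define
$$V_t=\lambda I+\sum_{s\le t}x_sx_s^\top,\qquad \hat\theta_t=V_t^{-1}\sum_{s\le t}x_sy_s,\qquad \beta_t=\sqrt{d\log\Big(1+\frac t{d\lambda}\Big)+2\log\frac1\delta}+\sqrt\lambda .$$

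> **Algorithm 1 (LinES-ER).** For $t=1,\dots,T$:
> 1. If $t=1$ or $V_{t-1}\npreceq(1+\alpha)V_\tau$, *refresh*: set $\tau=t-1$ and $s^j_\tau=V_\tau^{1/2}g^j$, with new independent $g^j\sim N(0,I)$, $j\in[m]$.
> 2. Form the models $\theta_t^j=\hat\theta_{t-1}+\gamma\beta_{t-1}V_{t-1}^{-1}s_{t-1}^j$.
> 3. Draw $J_t$ uniformly from $[m]$, play $x_t\in\arg\max_{x\in\mathcal X_t}\langle x,\theta_t^{J_t}\rangle$, and observe $y_t$.
> 4. Set $s_t^j=s_{t-1}^j+x_t\xi_t^j$, with new independent $\xi_t^j\sim N(0,1)$.

Throughout, $s_{t-1}^j$ denotes the value used in step 2. An *epoch* runs from one refresh up to the next. Put
$$\bar R=1+\Big\lfloor d\log_{1+\alpha}\Big(1+\frac T{d\lambda}\Big)\Big\rfloor,\qquad D=d+\log\frac{2\bar R}\delta,\qquad m_0=C\Big(d\log D+\log\frac{\bar R}\delta\Big).$$
Here $\bar R$ bounds the number of epochs, and $m_0$ is the ensemble size required in [9].

Our lower bound concerns a wider class.

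**Definition 1 (Ensemble sampler).** An *ensemble sampler of size $m$* computes vectors $\theta_t^1,\dots,\theta_t^m$ from $(x_s,y_s)_{s<t}$ and private randomness, by any rule. It then acts as in step 3. Ties are broken lexicographically, and a zero model is replaced by the first basis vector. Some rounds are designated *refreshes*, and whether round $t$ is one depends only on $(x_s,y_s)_{s<t}$. We write $w_t^j=\theta_t^j/\|\theta_t^j\|$.

**Definition 2 (Persistence).** The sampler is *$(R,\Lambda)$-persistent* at horizon $T$ if the following holds under standard Gaussian noise, for every $\theta^*\in\mathcal B$ and every adversary whose arms have norm at most $d/\sqrt T$. With probability at least $0.99$, there are at most $R$ refreshes, and every other round $t>T/2$ satisfies
$$\max_{j\in[m]}\|w_t^j-w_{t-1}^j\|\le\Lambda/\sqrt T .$$

Thus persistence asks that short arms cause small updates. An ensemble that changes only at its refreshes, at most $R$ in number, is $(R,0)$-persistent.

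**Proposition 1 (Persistence of LinES-ER).** If $\alpha\in[1/d,1]$ and $\max\{m,d^3\}\le T\le e^{d/C}$, then Algorithm 1 is $(Cd^3,Cd^2)$-persistent.

This range of $\alpha$ includes both tunings in [9].

### 3.2 Regret Upper Bound for Adaptive Arm Sets

**Theorem 1 (Upper bound).** Let $m\ge m_0$ and $K'=\min\{K,m\}$, and define
$$W^2=\log(2eK')+\frac{K'D}m .$$
Against every $K$-arm adversary, Algorithm 1 satisfies, with probability at least $1-5\delta$,
$$\mathrm{Regret}_T\le C\beta_T^2\,W\sqrt T=\tilde O\Big(d\sqrt{T\min\{d,\,1+Kd/m\}}\Big).$$

**Discussion of Theorem 1.** The first term of $W^2$ is the cost that TS pays for maximizing over $K$ arms. The second is the cost of reusing the models, and it is bounded once $m\ge KD$. The theorem allows $\alpha=1$, so it does not need the more frequent refreshes used for finite arm sets in [9].

### 3.3 Regret Lower Bound for Persistent Ensembles

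**Theorem 2 (Lower bound).** Consider an $(R,\Lambda)$-persistent ensemble sampler of size $m$, and suppose that
$$Cm^9d^3(1+R+\Lambda^2)\le T\le e^{d/C}.$$
Let $K\ge5$. If $m>Kd$, assume also that $K\ge C\log T$. Then there are $\theta^*\in\mathcal B$ and a $K$-arm adversary such that, under standard Gaussian noise and with probability at least $1/2$,
$$\mathrm{Regret}_T\ge\frac c{\log T}\;d\sqrt{T\min\{d,\,1+Kd/m\}} .$$

Combining the two theorems with Proposition 1 gives the following.

**Corollary 1 (Tight rate).** Let $\delta=1/T$, $\alpha\in[1/d,1]$, $m\ge m_0$, $K\ge C\log T$ and $Cm^9d^7\le T\le e^{d/C}$. Up to powers of $\log T$, the worst-case expected regret of Algorithm 1 against $K$-arm adversaries is
$$d\sqrt{T\min\{d,\,1+Kd/m\}} .$$

**Discussion of Theorem 2.** Take $m$, $K$ and $T$ polynomial in $d$, with $T$ large enough. At the ensemble size of [9], the regret is $\tilde\Theta(d\sqrt{T\min\{K,d\}})$, while TS has regret $\tilde O(d\sqrt T)$ on the same instances. To match TS, $m=\tilde\Theta(Kd)$ models are necessary and sufficient. Refreshing does not help unless it is very frequent, since the theorem permits $T/\mathrm{poly}(m,d)$ refreshes.

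**Remark 1 (Scope).** We have not optimized the polynomial threshold on $T$ or the adversary's running time. The theorem does not cover refreshes at secret times, rules that combine several models in one round, or updates that use unplayed arms. We have not verified persistence for the incrementally updated, never-refreshed algorithm of [10].

### 3.4 Regret Analysis

This section presents the main ingredients. The remaining proofs are in the appendices.

#### 3.4.1 Sums over Groups of Models

The oblivious analysis bounds the perturbation of every model on every arm. This fails when an arm can be aligned with a model. We instead group the models by the arm they prefer, and control all possible groups at once.

**Lemma 1 (Group sums).** With probability at least $1-\delta$, for all $t\in[T]$ and all nonempty $S\subseteq[m]$, Algorithm 1 satisfies
$$\frac1{|S|}\Big\|\sum_{j\in S}s_{t-1}^j\Big\|_{V_{t-1}^{-1}}^2\le16\Big(D+|S|\log\frac{2em}{|S|}\Big).$$

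The dimension is paid once per group. There are at most $K'$ groups, which accounts for the term $K'D/m$.

#### 3.4.2 Hiding the Best Arm

For the lower bound, set
$$L=\log(100T),\qquad \rho=\frac d{800\sqrt{TL}} .$$
Consider an adversary that does not use $\theta^*$, offers subsets of $\rho\mathcal B$, and may *mark* a round when choosing its arm set. We call it a *$\kappa$-screen* for a sampler if, for every $\theta^*\in\mathcal B$ and under standard Gaussian noise, the following event has probability at least $0.9$:
$$\text{at least }T/16\text{ rounds are marked, and }\langle x_t,w_t^{J_t}\rangle\ge\kappa\rho\text{ in every marked round.}\tag{1}$$

**Lemma 2 (Hidden arm).** Let $d^3\le T\le e^{d/C}$ and $1/(8\sqrt d)\le\kappa\le1$. Suppose an ensemble sampler has a $\kappa$-screen. Then there are $\theta^*\in\mathcal B$ and an adversary, obtained by adding at most one arm to each set of the screen, such that
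$$\mathbb P\Big(\mathrm{Regret}_T\ge c\,\kappa\,d^{3/2}\sqrt T/\log T\Big)\ge1/2 .$$

The added arm points from the current posterior mean to $\theta^*$. It has a large reward, but it is nearly orthogonal to any vector the learner can compute. It can therefore be about $\kappa\sqrt{d/L}$ times longer than the screen's arms without being selected.

Offering $\rho\mathcal B$ and marking every round gives a $1$-screen for every sampler. Taking $m=1$, we obtain a consequence that needs no persistence.

**Corollary 2 (Arbitrary arm sets).** Let $d^3\le T\le e^{d/C}$. Suppose a learner acts greedily on a nonzero vector computed from past played arms, rewards and private randomness. Then some adaptive adversary with compact arm sets forces regret at least $cd^{3/2}\sqrt T/\log T$ with probability at least $1/2$.

#### 3.4.3 Diverting Many Models with Few Arms

With only $K$ arms, the ball must be replaced by a few decoys fitted to the ensemble. For $K\ge5$, put
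$$k=\lfloor(K-1)/4\rfloor,\qquad q=\lceil m/k\rceil .$$

**Lemma 3 (Decoys).** For every nonempty set $\mathcal W$ of at most $m$ unit vectors, there is a set $\mathcal D\subseteq\mathcal B$ with $|\mathcal D|\le K-1$ such that
$$\max_{x\in\mathcal D}\langle x,w\rangle\ge1/\sqrt{2q}\qquad\text{for all }w\in\mathcal W.$$

*Proof.* Split $\mathcal W$ into at most $k$ groups of size at most $q$. For each group, Lemma 9 gives a unit vector $z\in\mathbb C^d$ such that every $w$ in the group satisfies
$$\langle\operatorname{Re}z,w\rangle^2+\langle\operatorname{Im}z,w\rangle^2=|\langle z,w\rangle|^2\ge1/q .$$
Put $\pm\operatorname{Re}z$ and $\pm\operatorname{Im}z$ in $\mathcal D$. ∎

The complex theorem matters here. A single real pair $\pm z$ can guarantee only order $1/q$, as equally spaced lines in a plane show.

#### 3.4.4 Locating the Models from Their Choices

The adversary sees neither the models nor $J_t$, so it has to locate the models first. For $\omega\in(0,1]$ and independent $u,v\sim N(0,I)$, define the random wedge
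$$A=\{w:\ |\langle v,w\rangle|<\omega\langle u,w\rangle\}.$$
A *probe* is the arm set $\{0,\ v-\omega u,\ -v-\omega u\}$, scaled to lie in $\rho\mathcal B$. Almost surely, a model selects the zero arm exactly when its direction lies in $A$.

**Lemma 4 (Wedge kernel).** For unit vectors $w,w'$, the probability $\psi(w,w')=\mathbb P(w\in A,\ w'\in A)$ satisfies
$$\frac\omega4-\|w-w'\|\le\psi(w,w')\le\frac{\omega^2}{2\|w-w'\|}.$$

The wedges in which the zero arm is selected therefore accumulate around the models. Alternating probes with decoys yields a screen.

**Lemma 5 (Screen for a persistent sampler).** Let $K\ge5$, and let the sampler and $T$ be as in Theorem 2. Then the sampler has a $1/(2\sqrt q)$-screen with at most $K-1$ arms per round.

## 4 Conclusion

Against adaptively chosen arms, the best regret attainable by a persistent ensemble of $m\ge m_0$ models is $\tilde\Theta(d\sqrt{T\min\{d,1+Kd/m\}})$ in the parameter range above, and LinES-ER attains it. About $d$ models thus suffice for the $d^{3/2}\sqrt T$ guarantee of TS, but its finite-arm guarantee needs about $Kd$. It remains open how short the horizon can be for this separation to appear, and how much refreshing at secret times can help.

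## References

1. Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
2. M. Abeille and A. Lazaric. Linear Thompson sampling revisited. *AISTATS*, 2017.
3. S. Agrawal and N. Goyal. Thompson sampling for contextual bandits with linear payoffs. *ICML*, 2013. Revised version: arXiv:1209.3352.
4. K. Ball. The complex plank problem. *Bull. London Math. Soc.* 33:433–442, 2001.
5. A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász and M. Simonovits. Approximation of diameters: randomization doesn't help. *FOCS*, 1998.
6. A. Gopalan. Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460.
7. N. Hamidi and M. Bayati. On frequentist regret of linear Thompson sampling. arXiv:2006.06790.
8. M. Hardt and D. Woodruff. How robust are linear sketches to adaptive inputs? *STOC*, 2013.
9. T. Hwang and M. Oh. Linear ensemble sampling with smaller ensembles. arXiv:2609.13954.
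10. D. Janz, A. Akhavan and C. Szepesvári. Sharp analysis of linear ensemble sampling. *COLT*, 2026.
11. D. Janz, A. Litvak and C. Szepesvári. Ensemble sampling for linear bandits: small ensembles suffice. *NeurIPS*, 2024.
12. H. Lee and M. Oh. Improved regret of linear ensemble sampling. *NeurIPS*, 2024.
13. X. Lu and B. Van Roy. Ensemble sampling. *NeurIPS*, 2017.
14. P. Rusmevichientong and J. Tsitsiklis. Linearly parameterized bandits. *Math. Oper. Res.* 35:395–411, 2010.

## Appendix A. Regret Analysis for the Upper Bound

### A.1 Proof of Lemma 1

Fix $S$ and an epoch, and condition on the past before its refresh. Put
$$g_S=|S|^{-1/2}\sum_{j\in S}g^j,\qquad \xi_{S,i}=|S|^{-1/2}\sum_{j\in S}\xi_i^j.$$
These are standard Gaussian, and $\xi_{S,i}$ is independent of $x_i$ and the past. For a round $t$ in the epoch,
$$|S|^{-1/2}\sum_{j\in S}s^j_{t-1}=V_\tau^{1/2}g_S+\sum_{\tau<i<t}x_i\xi_{S,i},\qquad V_\tau\preceq V_{t-1}\preceq2V_\tau .$$
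Apply Gaussian concentration to the first term, and Lemma 7(i) with initial matrix $V_\tau$ to the second. With probability at least $1-2e^{-u}$, throughout the epoch the squared $V_{t-1}^{-1}$-norm of the left side is at most
$$\Big(\sqrt d+\sqrt{2u}+\sqrt{d\log2+2u}\Big)^2\le8d+16u .$$
Take $u=\log(2\bar R/\delta)+|S|\log(2em/|S|)$. There are at most $\bar R$ epochs, and
$$\sum_{i=1}^m\binom mi\Big(\frac{2em}i\Big)^{-i}\le\sum_{i\ge1}2^{-i}=1.$$
A union bound completes the proof. ∎

### A.2 Proof of Theorem 1

Work on the events of Lemmas 1, 6 and 7(ii). Fix a round and drop time indices. Let $x^j$ be the greedy arm of model $j$, and put
$$\nu^2=\frac1m\sum_j\|x^j\|_{V^{-1}}^2,\qquad \bar s=\frac1m\sum_js^j,\qquad f(\theta)=\max_{x\in\mathcal X}\langle x,\theta\rangle .$$

**Step 1: Grouping.** Partition a nonempty set $S\subseteq[m]$ into classes $S_1,\dots,S_b$ according to the value of $x^j$. Then $b\le K'$. Concavity, and the monotonicity of $z\mapsto z\log(2emb/z)$ on $(0,m]$, give
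$$\sum_i|S_i|\log\frac{2em}{|S_i|}\le|S|\log\frac{2emb}{|S|}\le m\log(2eK').$$
By Cauchy–Schwarz and Lemma 1,
$$\sum_{j\in S}\langle x^j,V^{-1}s^j\rangle\le\sqrt{m\nu^2}\,\bigg(\sum_i\frac1{|S_i|}\Big\|\sum_{j\in S_i}s^j\Big\|_{V^{-1}}^2\bigg)^{1/2}\le4mW\nu .\tag{2}$$
Lemma 1 with $S=[m]$ also gives $\|\bar s\|_{V^{-1}}\le4W$.

**Step 2: Regret in one round.** The regret averaged over the model index is
$$\bar\Delta=\frac1m\sum_j\langle x^j,\theta^j-\theta^*\rangle+\Big[f(\theta^*)-\frac1m\sum_jf(\theta^j)\Big].$$
By (2) and the confidence bound, the first term is at most $\beta\nu+4\gamma\beta W\nu$.

Let $O=\{j:f(\theta^j)\ge f(\theta^*)\}$, and let $x^*$ be an optimal arm. If $x^*=0$, then $O=[m]$. Otherwise, Lemma 6 with $u=V^{-1}x^*$ shows that at least $m/10$ models satisfy
$$\langle x^*,\theta^j\rangle\ge\langle x^*,\hat\theta\rangle+\beta\|x^*\|_{V^{-1}}\ge f(\theta^*).$$
Hence $|O|\ge m/10$ in both cases.

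For $o\in O$ we have $f(\theta^*)\le\langle x^o,\theta^o\rangle$, and $f(\theta^j)\ge\langle x^o,\theta^j\rangle$ for every $j$. The bracket is therefore at most $\gamma\beta\langle x^o,V^{-1}(s^o-\bar s)\rangle$. Averaging over $O$ and using Step 1 bounds it by
$$\frac{\gamma\beta}{|O|}(4mW\nu+4mW\nu)\le80\gamma\beta W\nu.$$
Thus $\bar\Delta_t\le85\gamma\beta_TW\nu_t$ in every round.

**Step 3: Summation.** Given everything before $J_t$ is drawn, $\nu_t^2$ is the mean of $\|x_t\|^2_{V_{t-1}^{-1}}\in[0,1]$. Likewise, $\bar\Delta_t$ is the mean of the instantaneous regret, which lies in $[0,2]$. By Lemmas 7(iii) and 8, outside a further event of probability $2\delta$,
$$\sum_t\nu_t^2\le4d\log\Big(1+\frac T{d\lambda}\Big)+2\log\frac1\delta\le4\beta_T^2,\qquad \mathrm{Regret}_T\le2\sum_t\bar\Delta_t+2\log\frac1\delta .$$
Cauchy–Schwarz now gives $\mathrm{Regret}_T\le340\gamma\beta_T^2W\sqrt T+\beta_T^2$. ∎

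## Appendix B. Regret Analysis for the Lower Bound

### B.1 Proof of Lemma 2

**Step 1: The run against the screen.** Draw $\theta^*\sim N(0,\sigma^2I)$ with $\sigma^2=1/(4d)$, and run the sampler against the screen. Let $\mathcal G_t$ be generated by $y_1,\dots,y_t$ and by all random seeds of the learner and the screen. The screen does not use $\theta^*$, so $x_t$ and $w_t:=w_t^{J_t}$ are $\mathcal G_{t-1}$-measurable. By Gaussian conjugacy, the law of $\theta^*$ given $\mathcal G_t$ is $N(\mu_t,\Sigma_t)$, where
$$\Sigma_t^{-1}=\sigma^{-2}I+\sum_{s\le t}x_sx_s^\top,\qquad\mu_t=\Sigma_t\sum_{s\le t}x_sy_s .$$
The assumption $T\le e^{d/C}$ makes $d/L$ larger than any prescribed constant. Each of the following events has probability at least $0.99$.

- **(E1)** $2/5\le\|\theta^*\|\le1$. This follows from concentration of the Gaussian norm.

- **(E2)** $\max_t\|\mu_t\|\le1/(320\sqrt L)$. Indeed, $\mu_t$ is a martingale with
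$$\mathbb E\|\mu_T\|^2=\mathbb E\operatorname{tr}(\Sigma_0-\Sigma_T)\le\sigma^4T\rho^2=\frac1{3200^2L},$$
and Doob's maximal inequality applies.

- **(E3)** $\langle w_t,\theta^*-\mu_{t-1}\rangle\le\sigma\sqrt{2L}$ for all $t$. Given $\mathcal G_{t-1}$, the left side is centered Gaussian with variance at most $\sigma^2$. Each round therefore fails with probability at most $e^{-L}$.

- **(E4)** $\sum_t|\langle x_t,\theta^*-\mu_{t-1}\rangle|\le100T\rho\sigma$. Each summand has mean at most $\rho\sigma$, so Markov's inequality applies.

Let $E$ be the intersection of these four events with (1). Then $\mathbb P(E)\ge0.9\cdot0.99-0.03>1/2$.

**Step 2: The added arm is never played.** Set $a=\kappa\rho\sqrt{d/L}$, so that $a\ge\rho/(8\sqrt L)$. The new adversary follows the screen, and in each marked round it adds
$$h_t=a(\theta^*-\mu_{t-1})$$
whenever this vector lies in $\mathcal B$. It can compute $\mu_{t-1}$ from the history.

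Couple the two runs through the same $\theta^*$, seeds and noise. Suppose that $E$ holds and that the runs agree before a marked round $t$. Then $\|h_t\|\le2a\le1$, because $T\ge d^3$. Moreover, (E3) and (1) give
$$\langle h_t,w_t\rangle\le a\sigma\sqrt{2L}=\frac{\kappa\rho}{\sqrt2}<\langle x_t,w_t\rangle .$$
Adding $h_t$ thus leaves the set of maximizers unchanged. By induction, on $E$ both runs have the same played arms and rewards.

**Step 3: Regret.** On $E$, in a marked round,
$$\langle h_t,\theta^*\rangle\ge a\Big(\frac4{25}-\frac1{320}\Big)\ge\frac{3a}{20},\qquad\langle x_t,\mu_{t-1}\rangle\le\frac\rho{320\sqrt L}\le\frac a{40}.$$
The regret of this round is at least $a/8-|\langle x_t,\theta^*-\mu_{t-1}\rangle|$. Unmarked rounds have nonnegative regret. By (E4),
$$\mathrm{Regret}_T\ge\frac{aT}{128}-\frac{50T\rho}{\sqrt d}\ge aT\Big(\frac1{128}-400\sqrt{\frac Ld}\Big)\ge\frac{aT}{256}=\frac{\kappa\,d^{3/2}\sqrt T}{204800\,L}.$$
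Finally, $E$ implies $\theta^*\in\mathcal B$. Hence some fixed $\theta^*\in\mathcal B$ has $\mathbb P(E\mid\theta^*)\ge1/2$. ∎

### B.2 Proof of Lemma 5

Set
$$\varepsilon=\frac1{15\sqrt q},\qquad\omega=\frac\varepsilon{32m},\qquad\zeta=\frac\omega{32},\qquad p=\frac\omega{64m}.$$
Fix a $\zeta$-net $\mathcal N$ of the unit sphere with $|\mathcal N|\le(3/\zeta)^d$. Put $\ell=\log(200T|\mathcal N|)$ and $n=\lceil\ell/p\rceil$. Since $q\le m$ and $\log T\le d$, we have $1/\zeta\le Cm^{3/2}$ and $n\le Cm^3d$. The lower bound on $T$ therefore gives
$$2n\Lambda/\sqrt T\le\zeta,\qquad T\ge16n(R+1).\tag{3}$$

**Step 1: Construction.** Place $\lfloor T/(4n)\rfloor$ disjoint blocks of $2n$ consecutive rounds within the last $\lfloor T/2\rfloor$ rounds. In the first $n$ rounds of a block, offer independent probes, with wedges $A_t$. For $w\in\mathcal N$, let $N(w)$ count those of these rounds in which $x_t=0$ and $w\in A_t$. Call $w$ *heavy* if $N(w)\ge4np$.

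Let $\mathcal W$ be a maximal set of heavy points whose pairwise distances exceed $2(\varepsilon+\zeta)$. If $1\le|\mathcal W|\le m$, take $\mathcal D$ from Lemma 3. In the second half of the block, offer $\rho\mathcal D$ and mark the round, provided no round of the block so far, including the current one, is a refresh. By Definition 1, the adversary can check this condition. In all remaining rounds, offer $\{0\}$.

This adversary does not use $\theta^*$. It offers at most $K-1$ arms, each of norm at most $\rho\le d/\sqrt T$.

**Step 2: Concentration.** Given the past and the current models, the increment of $N(w)$ in round $t$ has mean
$$p_t(w)=\frac1m\sum_j\psi(w,w_t^j).$$
By Lemma 8 and a union bound, with probability at least $1-2T|\mathcal N|e^{-\ell}=0.99$, every block and every $w\in\mathcal N$ satisfy
$$\frac12\sum_tp_t(w)-\ell\le N(w)\le2\sum_tp_t(w)+\ell,\tag{4}$$
where the sums run over the block's probes. From now on, work on the intersection of (4) with the event in Definition 2. It has probability at least $0.98$.

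**Step 3: The list contains an approximation of every model.** Consider a round in the second half of a block, with no refresh in the block so far. Let $\bar w^j$ be the direction of model $j$ in the block's first round. By (3), each direction has stayed within $\zeta$ of $\bar w^j$.

If $w\in\mathcal N$ is within $\zeta$ of some $\bar w^j$, Lemma 4 gives
$$p_t(w)\ge\frac{\omega/4-2\zeta}m=12p$$
in every probe round. By (4), $N(w)\ge6np-\ell\ge5np$, so $w$ is heavy.

If $w$ is farther than $\varepsilon+\zeta$ from every $\bar w^j$, Lemma 4 gives
$$p_t(w)\le\frac{\omega^2}{2\varepsilon}=p .$$
Then $N(w)\le3np$, so $w$ is not heavy.

Each point of $\mathcal W$ is therefore within $\varepsilon+\zeta$ of some $\bar w^j$. By separation, no two points share the same $j$. Hence $1\le|\mathcal W|\le m$. By maximality, the current direction of every model is within
$$\zeta+\zeta+2(\varepsilon+\zeta)\le3\varepsilon$$
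of a point of $\mathcal W$.

**Step 4: The screen property.** The round just considered is marked, and Lemma 3 gives
$$\langle x_t,w_t^{J_t}\rangle\ge\rho\Big(\frac1{\sqrt{2q}}-3\varepsilon\Big)\ge\frac\rho{2\sqrt q}.$$
All marked rounds are of this kind. By (3), at least $T/(8n)-R\ge T/(16n)$ blocks contain no refresh, and each contributes $n$ marked rounds. This proves (1). ∎

### B.3 Proof of Theorem 2

**Case $m\le Kd$.** Since $k\ge K/8$, we have $q\le16\max\{1,m/K\}$. The screen of Lemma 5 therefore has
$$\kappa\sqrt d\ge\frac18\sqrt{\min\{d,Kd/m\}}\ge\frac18 .$$
Apply Lemma 2 and use $1+Kd/m\le2Kd/m$.

**Case $m>Kd$.** In each round, draw $b=\lceil\log_2(100T)\rceil$ independent uniform unit vectors $u_i$, offer $\{\pm\rho u_i:i\in[b]\}$, and mark the round. This uses $2b\le K-1$ arms. For a fixed unit vector $w$, the density of $\langle u_i,w\rangle$ is at most $\sqrt{d/(2\pi)}$. Hence
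$$\mathbb P\Big(\max_i|\langle u_i,w\rangle|<\frac1{2\sqrt d}\Big)\le2^{-b}\le\frac1{100T}.$$
The $u_i$ are independent of $w_t^{J_t}$, so this adversary is a $1/(2\sqrt d)$-screen. Apply Lemma 2 and use $1+Kd/m\le2$. ∎

## Appendix C. Technical Lemmas

### C.1 Proof of Lemma 4

Let $\phi$ be the angle between $w$ and $w'$. By rotational invariance,
$$\mathbb P(w\in A)=\frac{\arctan\omega}\pi\ge\frac\omega4.$$
The wedge is the intersection of two halfspaces with isotropic Gaussian normals $\pm v-\omega u$. Each separates $w$ from $w'$ with probability $\phi/\pi\le\|w-w'\|/2$. This proves the lower bound.

The upper bound is vacuous if $\phi=0$, and $\psi=0$ if $\phi=\pi$. Otherwise, the pair $(\langle v,w\rangle,\langle v,w'\rangle)$ has density at most $1/(2\pi\sin\phi)$. Given $u$, it must fall in a rectangle of area $4\omega^2\langle u,w\rangle_+\langle u,w'\rangle_+$. Therefore
$$\psi(w,w')\le\frac{2\omega^2}{\pi\sin\phi}\,\mathbb E\big[\langle u,w\rangle_+\langle u,w'\rangle_+\big].$$

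If $\phi\le\pi/2$, the expectation is at most $1/2$ and $\sin\phi\ge\|w-w'\|/\sqrt2$. The claim follows because $\sqrt2/\pi<1/2$.

If $\phi>\pi/2$, write $\langle u,w'\rangle=\langle u,w\rangle\cos\phi+Z\sin\phi$, where $Z\sim N(0,1)$ is independent of $\langle u,w\rangle$. Since $\cos\phi<0$, the expectation is at most
$$\sin\phi\;\mathbb E\langle u,w\rangle_+\,\mathbb EZ_+=\frac{\sin\phi}{2\pi}.$$
Thus $\psi\le\omega^2/\pi^2\le\omega^2/(2\|w-w'\|)$. ∎

### C.2 Proof of Proposition 1

By Lemma 6, there are at most $\bar R\le Cd^3$ refreshes. All arms have norm at most $d/\sqrt T$, so $\operatorname{tr}(V_t-\lambda I)\le d^2$.

**Step 1: A good event.** With probability at least $0.99$, the following hold for all $t\in[T]$ and $j\in[m]$:
$$|\eta_t|,|\xi_t^j|\le\sqrt d,\qquad\|\hat\theta_t\|_{V_t}\le2d,\qquad\frac{\sqrt d}3\le\|s^j_{t-1}\|_{V_{t-1}^{-1}}\le C\sqrt d .\tag{5}$$

The first bound follows from Gaussian tails, since $m\le T\le e^{d/C}$. For the second, Lemma 7(i) with failure probability $1/500$ gives
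$$\|\hat\theta_t\|_{V_t}\le\|(V_t-\lambda I)\theta^*\|_{V_t^{-1}}+\Big\|\sum_{i\le t}x_i\eta_i\Big\|_{V_t^{-1}}\le d+\sqrt{d\log(1+d)+2\log500}\le2d .$$
The upper bound on $s^j_{t-1}$ is Lemma 1 for singletons. Its proof applies with any failure probability in place of $\delta$, and we take $1/500$.

For the lower bound, fix a model and an epoch with initial Gaussian vector $g$. Except with probability $e^{-cd}$, we have $\|g\|\ge0.8\sqrt d$. Given $g$ and the earlier history,
$$M_t=\Big\langle\frac g{\|g\|},\ V_\tau^{-1/2}\sum_{\tau<i\le t}x_i\xi_i^j\Big\rangle$$
is a martingale with conditionally Gaussian increments. Its predictable variance is at most $1$ while $V_t\preceq2V_\tau$. By the exponential maximal inequality, it stays above $-0.3\sqrt d$ during that time, except with probability $e^{-cd}$. For rounds $t$ in the epoch,
$$\|s^j_{t-1}\|_{V_{t-1}^{-1}}\ge\frac{\|V_\tau^{-1/2}s^j_{t-1}\|}{\sqrt2}\ge\frac{\|g\|+M_{t-1}}{\sqrt2}\ge\frac{\sqrt d}3 .$$
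A union bound over at most $mT$ pairs of a model and an epoch proves (5).

**Step 2: Movement.** Suppose round $t+1>T/2$ is not a refresh. Since $T\ge d^3$ and $d$ is large, we have $\beta_{t-1}\ge\sqrt d$ and $0\le\beta_t-\beta_{t-1}\le\sqrt d/t\le d/\sqrt T$. The update rule gives
$$\theta^j_{t+1}-\theta_t^j=V_t^{-1}x_t\big(y_t+\gamma\beta_t\xi_t^j-\langle x_t,\theta_t^j\rangle\big)+\gamma(\beta_t-\beta_{t-1})V_t^{-1}s^j_{t-1}.$$
By (5), $\|\theta_t^j\|\le C\beta_t\sqrt d$, and hence
$$\|\theta^j_{t+1}-\theta_t^j\|\le C\beta_td^{3/2}/\sqrt T.$$
Also by (5),
$$\|\theta_{t+1}^j\|\ge\frac{\|\theta_{t+1}^j\|_{V_t}}{\sqrt{\lambda+d^2}}\ge\frac{\gamma\beta_t\sqrt d/3-2d}{2d}\ge\frac{\beta_t}{\sqrt d},$$
and the same estimate shows that $\theta_t^j\ne0$. Therefore
$$\|w^j_{t+1}-w_t^j\|\le\frac{2\|\theta^j_{t+1}-\theta_t^j\|}{\|\theta^j_{t+1}\|}\le\frac{Cd^2}{\sqrt T}.\qquad∎$$

## Appendix D. Auxiliary Lemmas

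**Lemma 6 (Epoch count and uniform exceedance, [9, Section 3.3]).** Algorithm 1 has at most $\bar R$ epochs. If $m\ge m_0$, then with probability at least $1-\delta$, for all $t\in[T]$ and all $u\ne0$,
$$\big|\{j\in[m]:\langle u,s^j_{t-1}\rangle\ge\|u\|_{V_{t-1}}/\gamma\}\big|\ge m/10 .$$

This part of [9] does not assume an oblivious adversary.

**Lemma 7 ([1, Theorems 1–2 and Lemmas 10–11]).**

(i) Let $(x_i)$ be predictable and let $(\xi_i)$ be conditionally centered and $1$-sub-Gaussian. For $U_0\succ0$, put $U_t=U_0+\sum_{i\le t}x_ix_i^\top$. With probability at least $1-e^{-u}$, for all $t$,
$$\Big\|\sum_{i\le t}x_i\xi_i\Big\|^2_{U_t^{-1}}\le\log\frac{\det U_t}{\det U_0}+2u .$$

(ii) With probability at least $1-\delta$, $\|\hat\theta_t-\theta^*\|_{V_t}\le\beta_t$ for all $t$.

(iii) $\sum_{t\le T}\|x_t\|^2_{V_{t-1}^{-1}}\le2d\log(1+T/(d\lambda))$.

**Lemma 8 (Multiplicative martingale bounds).** Let $Y_1,\dots,Y_n\in[0,1]$ be adapted, with conditional means $p_1,\dots,p_n$. Each of the inequalities
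$$\sum_iY_i\le2\sum_ip_i+u,\qquad\sum_ip_i\le2\sum_iY_i+2u$$
holds with probability at least $1-e^{-u}$.

*Proof.* By convexity, the conditional means of $e^{Y_i}$ and $e^{-Y_i}$ are at most $e^{2p_i}$ and $e^{-p_i/2}$, respectively. Apply Markov's inequality to the two resulting supermartingales. ∎

**Lemma 9 (Complex plank theorem, [4]).** Let $w_1,\dots,w_n$ be unit vectors in $\mathbb C^d$, and let $t_1,\dots,t_n\ge0$ satisfy $\sum_it_i^2=1$. Then some unit vector $z\in\mathbb C^d$ satisfies $|\langle z,w_i\rangle|\ge t_i$ for every $i$.
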